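\documentclass[aps,prx,onecolumn,11pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\parTitle}[1]{\medskip\noindent\emph{#1} --- }

\begin{document}

\title{Shadow tomography on product frames: a dichotomy and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when one single-site measurement is better than another for shadow tomography on $n$ sites, allowing arbitrary post-processing. The answer depends only on the state-dependent frame superoperators of one site. If those of $\nu$ dominate those of $\mu$, then $\nu^{\otimes n}$ matches $\mu^{\otimes n}$ on every observable, up to universal constants. Otherwise, some bounded observable needs constantly many samples with $\mu$ and exponentially many with $\nu$. We then turn to fidelities. For a random superposition of $e^{nR}$ product states and any rank-1 frame, the sample complexity drops from exponential to polynomial when $R$ crosses a single-site mutual information. It follows that every rank-1 frame has an exponential advantage over every inequivalent measurement for the fidelity with some pure state. Hence no local frame is best, and neither tightness nor any design property determines performance. For example, there are states whose fidelity needs polynomially many random Pauli measurements but exponentially many single-qubit Haar-random measurements, although the standard classical shadows of the two schemes have identical variances for all states and observables.
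\end{abstract}

\maketitle

\section{Introduction}

Shadow tomography aims to predict properties of a quantum state without reconstructing it~\cite{aaronson,HKP}. Its most accessible implementations apply the same measurement to every site of a register. Common choices are a random Pauli basis, a Haar-random basis, and a generalized measurement such as a symmetric informationally complete (SIC) POVM~\cite{ASS,nguyen,garcia,stricker}. The choice is made before the observables are known, so one would like to know which of them to prefer.

Innocenti \emph{et al.}~\cite{innocenti} placed these schemes in the theory of measurement frames~\cite{scott,zhu}. Classical shadows are then elements of a dual frame, and the least variance of an unbiased estimator at a state $\rho$ is determined by a frame superoperator $\calF_\rho$. For the canonical estimator, large classes of measurements turn out to be interchangeable. All tight rank-1 frames have the same averaged variance, and all 3-designs have the same variance for every state and observable. In full tomography, too, Pauli measurements are known to be nearly optimal among single-qubit measurements~\cite{ADLY}. On the other hand, optimizing the dual frame can change the growth of the variance with the system size, in a way that depends on the measurement~\cite{CMD1,CMD2,melegari}. A comparison of the measurements themselves should therefore allow each one its best estimator, biased or not.

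Here we carry out this comparison for every pair of single-site measurements, in every local dimension. There are only two possibilities. Either the single-site superoperators $\calF_\rho$ are ordered for all $\rho$, and the order persists for all observables on any number of sites, or there is a separation between constant and exponential sample complexity (Theorem~\ref{thm:dichotomy}).

The observables in that separation are decoders of error-correcting codes. The main part of our work shows that exponential separations also occur for rank-1 observables, the central application of Ref.~\cite{innocenti}. We consider superpositions of $e^{nR}$ random product states. For each rank-1 frame, we find the exact rate $R$ at which estimating the fidelity with such a target changes from exponentially hard to polynomially easy (Theorem~\ref{thm:threshold}). The critical rate, as a function of the ensemble of product states, determines the frame completely. As a result, each rank-1 frame can efficiently estimate some fidelity that is out of reach for any given inequivalent measurement (Theorem~\ref{thm:separation}).

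\parTitle{Outline}
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:dichotomy} presents the dichotomy, Sec.~\ref{sec:threshold} the threshold, and Sec.~\ref{sec:separation} the separation of rank-1 frames, with qubit examples. Section~\ref{sec:relation} describes the earlier results and methods on which we build, and Sec.~\ref{sec:conclusions} concludes. The proofs are in the appendices.

\section{Shadow tomography on product frames}
\label{sec:setting}

\parTitle{Notation}
There are $n$ sites of fixed dimension $q\ge2$, and $d=q^n$. We write $\langle X,Y\rangle=\tr(X^\dagger Y)$, and $\|X\|$ for the operator norm. For a vector, $\PP(v)=\ket v\bra v$. For an operator, $\PP(Y)$ is the superoperator $X\mapsto\langle Y,X\rangle Y$. Logarithms are natural.

A \emph{measurement} $\mu=(\mu_b)$ is a POVM on $\CC^q$ with finitely many nonzero effects. It is a \emph{frame} if it is informationally complete, meaning that its effects span the Hermitian operators. Two measurements are \emph{equivalent} if they coincide, up to labels, after proportional effects are merged. For a string of outcomes $b=(b_1,\dots,b_n)$ we also write $\mu_b=\bigotimes_i\mu_{b_i}$. The frame superoperator at a full-rank state $\rho$ is
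\begin{equation}
\calF^\mu_\rho=\sum_b\frac{\PP(\mu_b)}{\langle\mu_b,\rho\rangle}.
\end{equation}
For a frame, the least variance at $\rho$ of an unbiased single-shot estimator of $\calO$ is~\cite{innocenti}
\begin{equation}\label{eq:optvar}
\langle\calO,(\calF_\rho^\mu)^{-1}(\calO)\rangle-\langle\calO,\rho\rangle^2 .
\end{equation}

\parTitle{Sample complexity}
For an $n$-site observable $\calO$, let $N_\mu(\calO,\epsilon)$ be the least $N\ge1$ with the following property: some possibly randomized function of $N$ independent outcomes of $\mu^{\otimes n}$ is within $\epsilon$ of $\langle\calO,\rho\rangle$ with probability at least $2/3$, for every $n$-site state $\rho$. The estimator may depend on $\calO$, and need not be linear or unbiased.

\parTitle{Rank-1 measurements}
Call a probability measure on the pure states of $\CC^q$ \emph{isotropic} if its average state is $I/q$. A rank-1 measurement has effects $\mu_b=w_b\PP(v_b)$ with unit vectors $v_b$. Up to equivalence, it is the same object as the isotropic measure $\sum_b(w_b/q)\delta_{v_b}$, which we also denote by $\mu$. In Secs.~\ref{sec:threshold} and~\ref{sec:separation}, the rank-1 measurements $\nu$ against which we prove lower bounds may be arbitrary isotropic measures, with POVM $q\,\PP(v)\,\nu(dv)$. This includes measurement in a Haar-random basis.

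\section{Comparison of two measurements}
\label{sec:dichotomy}

\parTitle{A single-site order}
We say that $\nu$ \emph{dominates} $\mu$ if
\begin{equation}\label{eq:order}
\calF^\nu_\rho\ge\calF^\mu_\rho\qquad\text{for every full-rank state $\rho$ on }\CC^q .
\end{equation}
This holds, for instance, if $\mu$ is obtained by classical processing of the outcomes of $\nu$. The condition involves only $q^2\times q^2$ matrices, but it settles the comparison for all $n$.

\begin{theorem}\label{thm:dichotomy}
Let $\mu,\nu$ be measurements on $\CC^q$.
\begin{enumerate}
\item[(a)] If $\nu$ dominates $\mu$, then $\calF_\rho^{\nu^{\otimes n}}\ge\calF_\rho^{\mu^{\otimes n}}$ for every $n$ and every full-rank $n$-site state $\rho$. Moreover, for every observable $\calO$ and every $\epsilon>0$,
\begin{equation}
N_\nu(\calO,2\epsilon)\le40\,N_\mu(\calO,\epsilon).
\end{equation}
\item[(b)] Otherwise, there are $c>0$ and observables $0\le\calO_n\le I$ such that, for all large $n$ and all $\epsilon>0$,
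\begin{equation}
N_\mu(\calO_n,\epsilon)\le\lceil\epsilon^{-2}\rceil,\qquad N_\nu(\calO_n,1/4)\ge e^{cn}.
\end{equation}
\end{enumerate}
\end{theorem}

\parTitle{Origin of the dichotomy}
The proof is in Appendix~\ref{app:dichotomy}. Domination extends to entangled inputs because, after all sites but one have been measured, the remaining site is in some conditional state, and Eq.~\eqref{eq:order} covers all such states. If domination fails, there are two nearby single-site states that $\mu$ distinguishes slightly better than $\nu$. A wiretap code over these two states then stores a bit that $\mu^{\otimes n}$ reads in one shot, while $\nu^{\otimes n}$ has only an exponentially small advantage over guessing.

\section{A threshold for rank-1 observables}
\label{sec:threshold}

\parTitle{The targets}
Fix an isotropic measure $\pi$ and a rate $R>0$, and put $K=2\lceil e^{nR}/2\rceil$. Let $\phi_1,\dots,\phi_K$ be independent product vectors, each with $n$ factors drawn independently from $\pi$. Let $\xi_1,\dots,\xi_K$ be independent standard complex Gaussians. The target is
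\begin{equation}\label{eq:target}
\psi_n=\frac{\chi}{\|\chi\|},\qquad \chi=\frac1{\sqrt K}\sum_{k=1}^K\xi_k\phi_k .
\end{equation}
For a rank-1 measurement $\nu$, the mutual information between a single-site state drawn from $\pi$ and the outcome is
\begin{equation}\label{eq:info}
\calI(\nu,\pi)=\iint L\ln L\;\nu(dv)\,\pi(d\varphi),\qquad L=q\,|\langle v|\varphi\rangle|^2 .
\end{equation}

In the lower bounds we allow more than a fixed frame. A \emph{product protocol} measures each copy with some $\nu_1\otimes\dots\otimes\nu_n$. This measurement may depend on the target, on private randomness, and on the outcomes obtained from earlier copies.

\begin{theorem}\label{thm:threshold}
Fix $\pi$ and $R$.
\begin{enumerate}
\item[(a)] Let $\mu$ be a rank-1 frame with $\calI(\mu,\pi)<R$. Almost surely, for every fixed $\epsilon\in(0,1/2]$ and all large $n$,
\begin{equation}
N_\mu(\PP(\psi_n),\epsilon)\le n^{C\ln(1/\epsilon)},
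\end{equation}
where $C$ depends only on $\mu$. The sample mean of a bounded single-shot estimator attains this bound.
\item[(b)] For every $\eta>0$ there is $c>0$ such that the following holds almost surely for all large $n$. Every product protocol that only uses rank-1 measurements with
\begin{equation}\label{eq:admissible}
\frac1n\sum_{i=1}^n\calI(\nu_i,\pi)\ge R+\eta
\end{equation}
needs at least $e^{cn}$ copies to estimate the fidelity with $\psi_n$ to accuracy $1/4$.
\end{enumerate}
\end{theorem}

In particular, the critical rate for a rank-1 frame $\mu$ is exactly $\calI(\mu,\pi)$. Only the target is random here. The guarantee in (a) holds for all input states, including those chosen with knowledge of the target and of the estimator.

\parTitle{Below the threshold}
A frame performs better on this task when its information is smaller. If $\calI(\nu,\pi)>R$, the outcome string reveals which term of Eq.~\eqref{eq:target} produced it, so the terms do not interfere. Reversing the signs of half of them gives a nearly orthogonal state with almost the same statistics. Appendix~\ref{app:below} proves that this single alternative defeats all the measurements satisfying Eq.~\eqref{eq:admissible} at once.

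\parTitle{Above the threshold}
If $\calI(\mu,\pi)<R$, exponentially many terms contribute to a typical outcome, and their interference is visible. We must turn this into an estimator $\hat o$ for which $\sum_b\hat o(b)\mu_b$ is close to $\PP(\psi_n)$ in operator norm.

The starting point is a property of rank-1 frames. The eigenoperators of the canonical frame superoperator $\calF\equiv\calF^\mu_{I/q}$ are also its Kraus operators:
\begin{equation}\label{eq:kraus}
\calF(A_a)=q\theta_aA_a,\qquad \calF(X)=\sum_{a=0}^{q^2-1}\theta_aA_aXA_a .
\end{equation}
Here $A_0=I$, $\theta_0=1$, and all other $\theta_a$ are smaller than one. Thus $\calF^{\otimes n}(\PP(\psi_n))$ consists of $\PP(\psi_n)$ and of copies of it with errors, damped geometrically in the number of errors. A filter acting on $O(\ln(1/\epsilon))$ sites at a time suppresses the copies with few errors. The remaining copies should average to a background that can be subtracted.

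The obstacle is that rare outcomes are dominated by a single product vector, and an adversarial input can make such outcomes typical. We therefore truncate the amplitude of each term of Eq.~\eqref{eq:target} separately. Appendix~\ref{app:above} shows that the truncated estimator has small bias on all inputs, for every $R>\calI(\mu,\pi)$. It also shows that some bias is necessary: for these targets, every dual frame has exponentially large variance.

\parTitle{The threshold for all product protocols}
Optimizing over the measurement gives the critical rate for product protocols as a whole.

\begin{corollary}\label{cor:all}
Let $R_c=\min_\nu\calI(\nu,\pi)$, with the minimum over isotropic $\nu$. If $R<R_c$, then almost surely every product protocol needs exponentially many copies to estimate the fidelity with $\psi_n$ to accuracy $1/4$. If $R>R_c$, then one fixed frame almost surely needs only polynomially many, at every fixed accuracy.
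\end{corollary}

\begin{proof}
Refining a measurement to rank one can only help, so the first claim follows from Theorem~\ref{thm:threshold}(b). By compactness and Carath\'eodory's theorem, the minimum is attained by a finitely supported measure. Mixing it with a small amount of any rank-1 frame gives a frame to which Theorem~\ref{thm:threshold}(a) applies.
\end{proof}

\section{Separations between rank-1 frames}
\label{sec:separation}

\parTitle{No rank-1 frame can be replaced}
The variance of the canonical estimator depends on only three moments of a rank-1 frame. In contrast, the kernel $L\ln L$ in Eq.~\eqref{eq:info} is sensitive to all moments. Any difference between two frames can therefore be turned into a difference between their thresholds.

\begin{theorem}\label{thm:separation}
Let $\mu$ be a rank-1 frame, and let $\nu$ be any measurement that is not equivalent to $\mu$. There are $C,c>0$ and pure states $\psi_n$ such that, for every fixed $\epsilon\in(0,1/2]$ and all large $n$,
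\begin{equation}
N_\mu(\PP(\psi_n),\epsilon)\le n^{C\ln(1/\epsilon)},\qquad N_\nu(\PP(\psi_n),1/4)\ge e^{cn}.
\end{equation}
More generally, let $\calC$ be any family of isotropic measures whose weakly closed convex hull does not contain $\mu$. Then the $\psi_n$ can be chosen so that the lower bound holds for all product protocols with factors in $\calC$.
\end{theorem}

The proof is in Appendix~\ref{app:separation}. Together with Theorem~\ref{thm:dichotomy}(a), it shows that no inequivalent measurement dominates a rank-1 frame. Every other frame is dominated by its rank-1 refinements. The maximal frames are therefore exactly the rank-1 frames, and each of them is exponentially better than each of the others on some fidelity. This remains true for two frames that are both $t$-designs, however large $t$ is.

\parTitle{Qubit examples}
Let $\pi$ be uniform on the tetrahedron of Bloch vectors $\vec t_j=(\pm1,\pm1,\pm1)/\sqrt3$ with an even number of minus signs. Then $L=1+\vec v\cdot\vec t_j$. The average of $L\ln L$ over $j$ equals $\frac12\ln\frac43$ at $\vec v=\vec t_1$, and $\ln\frac43$ at $\vec v=-\vec t_1$. A basis with axis $\vec v$ has information $\frac14\sum_jg((\vec v\cdot\vec t_j)^2)$, where
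\begin{equation}
g(x^2)=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}2=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)} .
\end{equation}
The function $g$ is convex and $\frac14\sum_j(\vec v\cdot\vec t_j)^2=\frac13$. Every basis thus has information at least $g(1/3)$, with equality for the Pauli bases. For a Haar-random basis, $L$ is uniform on $[0,2]$. These observations give Table~\ref{tab:qubit}.

\begin{table}[h]
\centering
\begin{tabular}{lcl}
\toprule
Single-qubit measurement & \quad Design order\quad\mbox{} & Critical rate\\
\midrule
SIC along $\vec t_j$ & 2 & $\frac12\ln\frac43\simeq0.1438$\\
Random Pauli basis & 3 & $g(1/3)\simeq0.1774$\\
Haar-random basis & all & $\ln2-\frac12\simeq0.1931$\\
Cube $\pm\vec t_j$ & 3 & $\frac34\ln\frac43\simeq0.2158$\\
SIC along $-\vec t_j$ & 2 & $\ln\frac43\simeq0.2877$\\
\bottomrule
\end{tabular}
\caption{\textbf{Thresholds for the tetrahedral ensemble.} All five measurements are tight and have the same canonical frame superoperator. Fidelity estimation is exponentially hard below the listed rate. For the four finite frames, it is polynomial above that rate.}
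\label{tab:qubit}
\end{table}

At $R=0.185$, random Pauli measurements estimate the fidelity from polynomially many copies. Haar-random bases and the cube need exponentially many. All three are 3-designs, so their canonical shadows have the same variance for every $n$-qubit state and observable. At $R=0.16$, the fixed SIC along $\vec t_j$ needs polynomially many copies, while every product protocol made of single-qubit bases needs exponentially many, even if the bases are tailored to the target.

\section{Relation with earlier constructions}
\label{sec:relation}

\parTitle{Comparison of channels}
Equation~\eqref{eq:order} is the version for measurements of the ``less noisy'' order of K\"orner and Marton~\cite{KM}, in its $\chi^2$ form~\cite{MP}. Its tensorization is classical, and quantum extensions are studied in Ref.~\cite{HRS}. Our proof of Theorem~\ref{thm:dichotomy} combines this order with wiretap coding~\cite{wyner,CK}, and with the duality between two-point tests and linear estimators~\cite{JN,PW}. That duality was applied to fidelity estimation in Ref.~\cite{seshadri}. What Theorem~\ref{thm:dichotomy} adds is the resulting classification of shadow protocols. Theorems~\ref{thm:threshold} and~\ref{thm:separation} do not follow from wiretap coding, since the successful measurement there is the one that fails to decode.

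\parTitle{Certification with local measurements}
Huang, Preskill and Soleimanifar showed that Haar-typical states can be certified with polynomially many single-qubit measurements~\cite{HPS}. Robust tests were given in Ref.~\cite{CLSW}, and Cao and Bai study sharp transitions in the copy complexity of certifying typical states~\cite{CB}. We make no claim of novelty for Haar-typical targets. In the opposite direction, Gupta, He and O'Donnell used superpositions of random product states, at a small rate, as hard instances for nonadaptive certification~\cite{GHO}. Our targets follow their idea. Theorem~\ref{thm:threshold} locates the rate at which the hardness ends, proves that the fidelity can be estimated beyond it, and shows how the rate depends on the frame. Transitions driven by the depth of the measurement circuit, a different mechanism, are studied in Ref.~\cite{du}.

\parTitle{Ingredients of the estimator}
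Without filtering or truncation, our estimator is a centered linear cross-entropy score~\cite{arute}. The filter is in the spirit of population recovery~\cite{MS,PSW}. Truncation at the typical value of a likelihood ratio is standard in channel resolvability~\cite{HV}. We apply it to amplitudes, and control the result in operator norm using the iterated Khintchine method~\cite{HP,BLNV}.

\section{Conclusions and open directions}
\label{sec:conclusions}

The state-dependent frame superoperator, used in Ref.~\cite{innocenti} to describe minimum-variance estimators, also decides when one local measurement can replace another. For rank-1 frames this never happens, even if only fidelities are of interest. The equivalence of tight frames and of 3-designs is thus a property of the canonical estimator, and it disappears under general post-processing. A claim that one local frame is optimal has to refer to a specific class of observables or estimators.

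Our results concern samples and are asymptotic in $n$. The separating observables are random, the exponents $c$ may be small, and our fidelity estimator takes exponential time to evaluate. It would be useful to find efficiently preparable targets with efficient estimators. Our lower bounds also exclude adaptivity within a single copy, which is known to make every pure state certifiable~\cite{GHO}. The comparison of families of measurements under such adaptivity, and the behavior at the critical rate, are left for future work.

\appendix

\section{Preliminary estimates}
\label{app:prelim}

\parTitle{Conventions}
A quantity is \emph{negligible} if its modulus is at most $e^{-cn}$ for some $c>0$ and all large $n$. An event holds \emph{with high probability} (w.h.p.) if its complement has negligible probability. Constants may depend on all fixed parameters, including $\epsilon$, but not on $n$. By Markov's inequality, a nonnegative variable with negligible mean is negligible w.h.p. We prove Theorem~\ref{thm:threshold} w.h.p. The almost-sure form follows from the Borel--Cantelli lemma, applied in part (a) to each $\epsilon=2^{-j}$.

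\parTitle{Likelihood ratios}
For $0\le L\le q$ and $|s|\le1/2$, the function $L^{1+s}\ln^2L$ is bounded. Taylor's theorem in $s$ therefore gives
\begin{equation}\label{eq:taylor}
L^{1+s}\le L+sL\ln L+C_qs^2 .
\end{equation}

\begin{lemma}\label{lem:averages}
Let $\bar L_0,\bar L_1$ be independent averages of $K$ independent copies of a variable $L\ge0$ with mean one. For $0<s\le1/2$,
\begin{equation}
\EE\min(\bar L_0,\bar L_1)\le K^s\,\EE L^{1-s},\qquad
\EE|\bar L_0-\bar L_1|^{1+s}\le2K^{-s}\,\EE L^{1+s}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\min(\bar L_0,\bar L_1)\le\bar L_0^{1-s}\bar L_1^s$ and $\EE\bar L_1^s\le1$. Subadditivity of $x^{1-s}$ gives $\EE\bar L_0^{1-s}\le K^s\EE L^{1-s}$, proving the first bound. For the second, $\bar L_0-\bar L_1$ is a sum of independent symmetric variables $Y_k=(L_k-L_k')/K$. Inserting random signs gives
\[
\EE\Big|\sum_kY_k\Big|^{1+s}\le\EE\Big(\sum_kY_k^2\Big)^{(1+s)/2}\le\sum_k\EE|Y_k|^{1+s}.
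\]
Finally, $|L_k-L_k'|^{1+s}\le L_k^{1+s}+(L_k')^{1+s}$.
\end{proof}

\parTitle{Moments of the target}
Given the $\phi_k$, the vector $\chi$ is Gaussian with covariance $\omega=K^{-1}\sum_k\PP(\phi_k)$. For every fixed matrix $B$,
\begin{equation}\label{eq:moments}
\EE\|\omega\|^2\le\EE\tr\omega^2\le\frac1K+\frac1d,\qquad
\EE\Big|\bra\chi B\ket\chi-\frac{\tr B}d\Big|^2\le\|B\|^2\Big(\frac2K+\frac1d\Big).
\end{equation}
The first bound follows from $\EE\,\PP(\phi_k)=I/d$. For the second, the conditional mean $\tr(\omega B)$ has expectation $\tr B/d$ and variance at most $\|B\|^2/K$. The conditional variance is $\tr(\omega B\omega B^\dagger)\le\|B\|^2\tr\omega^2$. In particular, $\|\omega\|$ and $\|\chi\|^2-1$ are negligible w.h.p.

\section{Proof of the dichotomy}
\label{app:dichotomy}

For $\sigma\ge0$ and Hermitian $X$, put
\begin{equation}
Q_\mu(\sigma,X)=\sum_b\frac{\langle\mu_b,X\rangle^2}{\langle\mu_b,\sigma\rangle},
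\end{equation}
where $0/0=0$ and $x/0=\infty$ for $x>0$. For a full-rank state $\sigma$ this equals $\langle X,\calF_\sigma^\mu(X)\rangle$. For states $\rho,\sigma$, the quantity $Q_\mu(\sigma,\rho-\sigma)$ is the $\chi^2$ divergence between their outcome distributions.

\parTitle{Tensorization}
Suppose that $\nu$ dominates $\mu$. By homogeneity, $Q_\nu\ge Q_\mu$ for all $\sigma>0$. The limit of $\sigma+tI$ as $t\downarrow0$ extends this to $\sigma\ge0$. For any POVM $\kappa=(\kappa_z)$ on the other sites,
\begin{equation}
Q_{\mu\otimes\kappa}(\sigma,X)=\sum_zQ_\mu(\sigma_z,X_z),\qquad X_z=\tr_{\rm other}[(I\otimes\kappa_z)X],
\end{equation}
with $\sigma_z\ge0$ defined in the same way. Replacing $\mu$ by $\nu$ one site at a time gives $Q_{\nu^{\otimes n}}\ge Q_{\mu^{\otimes n}}$. This proves the first claim of Theorem~\ref{thm:dichotomy}(a).

\parTitle{Transfer of estimators}
Let $N=N_\mu(\calO,\epsilon)<\infty$ and $t=(3N)^{-1/2}$. We first show that
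\begin{equation}\label{eq:modulus}
Q_{\nu^{\otimes n}}(\sigma,\rho-\sigma)\le t^2\quad\Longrightarrow\quad\langle\calO,\rho-\sigma\rangle\le2\epsilon .
\end{equation}
Under the hypothesis, the $\chi^2$ divergence for $N$ outcomes of $\mu^{\otimes n}$ is at most $(1+t^2)^N-1\le e^{1/3}-1$. The total variation distance is then at most $\frac12(e^{1/3}-1)^{1/2}<1/3$. If the conclusion failed, the estimator for $\mu$ would distinguish $\rho$ from $\sigma$ with advantage at least $1/3$, a contradiction.

For a real function $f$ of the outcome string, define
\begin{equation}
\Phi(f;\rho,\sigma)=\Big\langle\calO-\sum_bf(b)\nu_b,\;\rho-\sigma\Big\rangle+t\sqrt{\Var[f|\sigma]} .
\end{equation}
This function is continuous, convex in $f$, and concave in $(\rho,\sigma)$, which ranges over a compact convex set. Sion's minimax theorem~\cite{sion} gives $\inf_f\max_{\rho,\sigma}\Phi=\max_{\rho,\sigma}\inf_f\Phi$.

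If $Q_{\nu^{\otimes n}}(\sigma,\rho-\sigma)>t^2$, then $\inf_f\Phi=-\infty$. To see this, take large multiples of the likelihood ratio, or of the indicator of an outcome that is possible for $\rho$ and impossible for $\sigma$. In the remaining case, $f=0$ gives $\Phi\le2\epsilon$ by Eq.~\eqref{eq:modulus}. Hence some $f$ satisfies $\Phi\le2.02\epsilon$ for all $\rho,\sigma$.

Taking $\rho=\sigma$ shows that the variance of $f$ is always at most $3N(2.02\epsilon)^2$. Dropping the variance term shows that its bias ranges over an interval of length at most $2.02\epsilon$. After adding a constant to $f$, the bias is at most $1.01\epsilon$ in modulus. By Chebyshev's inequality, the mean of $40N$ samples deviates from its expectation by more than $0.99\epsilon$ with probability at most $3(2.02)^2/[40(0.99)^2]<1/3$. This proves part (a).

\parTitle{Amplification of a violation}
Suppose that $Q_\mu(\tau,X)>Q_\nu(\tau,X)$ for a full-rank single-site state $\tau$. Since $Q(\tau,X)=Q(\tau,X-\tau\tr X)+(\tr X)^2$ for every measurement, we may assume that $\tr X=0$. For small $t>0$, the operators $\tau_\pm=\tau\pm tX$ are states. The mutual information between a uniform sign and the outcome of $\mu$ is $\calI_\mu=\frac12t^2Q_\mu(\tau,X)+O(t^3)$, and likewise for $\nu$. Fix $t$ and $R$ with $\calI_\nu<R<\calI_\mu$.

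Let $\omega_0,\omega_1$ be independent averages of $\lceil e^{nR}\rceil$ independent states of the form $\tau_{\pm}\otimes\dots\otimes\tau_\pm$, with uniform signs. For either measurement and a fixed outcome string, their likelihood ratios with respect to $\tau^{\otimes n}$ are as in Lemma~\ref{lem:averages}. Average the lemma over outcomes distributed according to $\tau^{\otimes n}$. By Eq.~\eqref{eq:taylor}, the averaged moments of order $1\pm s$ are at most $\exp[n(\pm s\calI+C_qs^2)]$, where $\calI$ is $\calI_\mu$ or $\calI_\nu$. For small fixed $s$, the two bounds of the lemma and Jensen's inequality show that
\begin{equation}
\sum_b\min_{j\in\{0,1\}}\langle\mu_b,\omega_j\rangle+\sum_b|\langle\nu_b,\omega_1-\omega_0\rangle|
\end{equation}
has negligible mean. Fix a realization for which it is negligible.

Let $\calO_n$ be the sum of the effects $\mu_b$ with $\langle\mu_b,\omega_1-\omega_0\rangle>0$. The indicator of this set of outcomes is an unbiased estimator with variance at most $1/4$, so $N_\mu(\calO_n,\epsilon)\le\lceil\epsilon^{-2}\rceil$. Also $\langle\calO_n,\omega_1-\omega_0\rangle\to1$, so an estimate of accuracy $1/4$ distinguishes the two states. With $N$ outcomes of $\nu^{\otimes n}$, their total variation distance is at most $N$ times a negligible quantity. This proves part (b). \qed

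\section{Hardness below the threshold}
\label{app:below}

We prove Theorem~\ref{thm:threshold}(b).

\parTitle{The alternative state}
Split the sum in Eq.~\eqref{eq:target} into halves, so that $\chi=\chi_0+\chi_1$, with conditional covariances $\omega_0+\omega_1=\omega$. Put $\chi'=\chi_0-\chi_1$ and $\psi'=\chi'/\|\chi'\|$. Equation~\eqref{eq:moments}, applied to $\sqrt2\chi_j$, shows that $\|\chi_j\|^2-1/2$ is negligible w.h.p. Also $\EE|\langle\chi_0|\chi_1\rangle|^2=1/(4d)$. Thus $\|\chi'\|^2-1$ and $\langle\psi_n|\psi'\rangle$ are negligible w.h.p.

Call a product measurement \emph{admissible} if it satisfies Eq.~\eqref{eq:admissible}. We will show that, w.h.p., the outcome distributions of $\psi_n$ and $\psi'$ are negligibly close in total variation, uniformly over admissible measurements. Coupling the two runs of a protocol copy by copy then bounds its distinguishing advantage by the number of copies times a negligible quantity. This proves the claim, because a fidelity estimate of accuracy $1/4$ distinguishes the two states.

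\parTitle{Reduction to a net}
With the other factors fixed, the total variation distance is the integral of a continuous function against $\nu_i$. By Carath\'eodory's theorem, $\nu_i$ can be replaced by a measure with at most $q^2+2$ atoms without changing this integral, the average state, or $\calI(\nu_i,\pi)$. We do this at each site in turn.

It therefore suffices to treat measurements given by isometries $V=\bigotimes_iV_i$, where $V_i:\CC^q\to\CC^{q^2+2}$ has rows $\sqrt{w_b}\bra{v_b}$. These are described by $O(n)$ bounded real parameters, and $\|V-V'\|\le\sum_i\|V_i-V_i'\|$. The admissible $V$ thus contain a deterministic $e^{-n}$-net, in operator norm, of size $e^{O(n^2)}$.

\parTitle{A fixed measurement}
For admissible $V$, with effects $\nu_b$, define
\begin{equation}
\Omega(V)=\sum_b\min_j\langle\nu_b,\omega_j\rangle,\qquad
D(V)=\Big(\sum_b\min_j|(V\chi_j)_b|^2\Big)^{1/2}.
\end{equation}
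Apply Lemma~\ref{lem:averages} to the likelihood ratios of $2\omega_0$ and $2\omega_1$ with respect to $I/d$. Using Eqs.~\eqref{eq:taylor} and~\eqref{eq:admissible}, we obtain
\begin{equation}
\EE\,\Omega(V)\le K^s\exp[-sn(R+\eta)+C_qs^2n].
\end{equation}
For small fixed $s$, this is negligible, uniformly in $V$. Changing one $\phi_k$ changes $\Omega(V)$ by at most $2/K$. The bounded differences inequality~\cite{BLM} gives
\begin{equation}\label{eq:mcd}
\Pr\big[\Omega(V)>\EE\,\Omega(V)+K^{-1/4}\big]\le e^{-\sqrt K/2}.
\end{equation}
Now condition on the $\phi_k$. We have $\EE_\xi D(V)^2\le\Omega(V)$. Moreover, $D(V)$ is $1$-Lipschitz in $(\chi_0,\chi_1)$, and hence $\|\omega\|^{1/2}$-Lipschitz in $\xi$. Gaussian concentration~\cite{BLM} gives
\begin{equation}\label{eq:gauss}
\Pr\nolimits_\xi\big[D(V)>\Omega(V)^{1/2}+\|\omega\|^{1/4}\big]\le\exp(-\|\omega\|^{-1/2}).
\end{equation}

\parTitle{All measurements}
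The bound in Eq.~\eqref{eq:mcd} is doubly exponentially small. So is the bound in Eq.~\eqref{eq:gauss}, on the event that $\|\omega\|$ is negligible. A union bound shows that w.h.p.\ $D$ is uniformly negligible on the net. Put $r^2=\|\chi_0\|^2+\|\chi_1\|^2$. Since $|D(V)-D(V')|\le r\|V-V'\|$, the conclusion extends to all admissible $V$. Finally,
\begin{equation}
\sum_b\Big||(V\chi)_b|^2-|(V\chi')_b|^2\Big|\le4\sum_b|(V\chi_0)_b|\,|(V\chi_1)_b|\le4rD(V).
\end{equation}
Normalizing $\chi$ and $\chi'$ changes the left side negligibly. \qed

\section{Estimation above the threshold}
\label{app:above}

We prove Theorem~\ref{thm:threshold}(a). The frame has $\ell$ effects $\mu_b=w_bP_b$, where $P_b=\PP(v_b)$. We abbreviate $\calI=\calI(\mu,\pi)$ and set $\eta=(R-\calI)/3>0$. Quantities indexed by strings denote products or tensor products over sites.

\subsection{Three lemmas}

Recall that $\calF(X)=q\sum_b\bra{v_b}X\ket{v_b}\mu_b=q\sum_bw_bP_bXP_b$. This superoperator is positive definite and satisfies $\calF(I)=qI$. Choose a Hermitian eigenbasis $A_0=I,A_1,\dots,A_{q^2-1}$ with $\tr(A_aA_{a'})=q\delta_{aa'}$, and denote the eigenvalues by $q\theta_a$.

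\begin{lemma}\label{lem:site}
Equation~\eqref{eq:kraus} holds. Moreover,
\begin{equation}
\theta\equiv\max_{a\ge1}\theta_a<1,\qquad\kappa\equiv\Big\|\sum_bw_bP_b\otimes P_b\Big\|<1 .
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalue equation gives $\sum_bw_b\langle A_a,P_b\rangle\langle A_{a'},P_b\rangle=q\theta_a\delta_{aa'}$. Substituting $P_b=q^{-1}\sum_a\langle A_a,P_b\rangle A_a$ into $q\sum_bw_bP_bXP_b$ proves Eq.~\eqref{eq:kraus}. Next,
\[
q\theta_a=\sum_bw_b\bra{v_b}A_a\ket{v_b}^2\le\sum_bw_b\bra{v_b}A_a^2\ket{v_b}=q .
\]
Equality forces $A_a$ to commute with every $P_b$. The $P_b$ span all matrices, so this happens only for $a=0$.

We have $\sum_bw_bP_b\otimes P_b\le\sum_bw_bP_b\otimes I=I$. Suppose that a vector $\Xi$ is fixed by the left side. Then $(P_b\otimes I)\Xi=(P_b\otimes P_b)\Xi=(I\otimes P_b)\Xi$ for all $b$. By linearity, $(X\otimes I)\Xi=(I\otimes X)\Xi$ for all $X$. It follows that $(XY\otimes I)\Xi=(I\otimes YX)\Xi=(YX\otimes I)\Xi$. Commutators span the traceless matrices, which include an invertible one, so $\Xi=0$.
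\end{proof}

\begin{lemma}\label{lem:poly}
There is a real polynomial $p$ of degree at most $m\le C_\theta\ln(1/\epsilon)$ such that $p(0)=1$ and $|p(t)|\theta^t\le\epsilon/4$ for all integers $t\ge1$.
\end{lemma}

\begin{proof}
The function $g_t(\zeta)=[(\zeta+\theta)/(1+\theta\zeta)]^t$ is bounded by one on the unit disc, so its Taylor coefficients satisfy $|g_{t,j}|\le1$. Near zero, $g_t(\zeta)=\theta^te^{t\,l(\zeta)}$, with $l$ analytic and $l(0)=0$. Thus $\theta^{-t}g_{t,j}$ is a real polynomial in $t$ of degree at most $j$. Put $p(t)=\theta^{-t}\sum_{j\le m}g_{t,j}(-\theta)^j$. Then $p(0)=1$. For $t\ge1$ we have $g_t(-\theta)=0$, so $|p(t)|\theta^t\le\theta^{m+1}/(1-\theta)$.
\end{proof}

We use two matrix inequalities from Ref.~\cite{tropp}, Theorems 4.1.1 and 6.1.1. For $d_1\times d_2$ matrices $B_k$ and independent standard Gaussians $\xi_k$,
\begin{equation}\label{eq:nck}
\EE\Big\|\sum_k\xi_kB_k\Big\|\le\sqrt{2\ln(d_1+d_2)}\;\max\Big\{\Big\|\sum_k\bra k\otimes B_k\Big\|,\Big\|\sum_k\ket k\otimes B_k\Big\|\Big\}.
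\end{equation}
The complex case follows from the real case by separating real and imaginary parts. For independent centered Hermitian matrices $Y_k$ of size $d_1$, with $\|Y_k\|\le\beta$,
\begin{equation}\label{eq:bernstein}
\EE\Big\|\sum_kY_k\Big\|\le\Big(2\ln(2d_1)\Big\|\sum_k\EE Y_k^2\Big\|\Big)^{1/2}+\frac\beta3\ln(2d_1).
\end{equation}

\begin{lemma}\label{lem:chaos}
Let $M_{kl}=M_{lk}^\dagger$ be $d\times d$ matrices, for $1\le k,l\le K$. Then
\begin{equation}
\EE_\xi\Big\|\sum_{k,l}(\xi_k\bar\xi_l-\delta_{kl})M_{kl}\Big\|\le C\ln(2Kd)\max\{\sigma_1,\sigma_2,\sigma_3\},
\end{equation}
where $C$ is universal and
\begin{equation}
\sigma_1=\Big\|\sum_{k,l}\ket k\bra l\otimes M_{kl}\Big\|,\quad
\sigma_2=\Big\|\sum_{k,l}\ket l\bra k\otimes M_{kl}\Big\|,\quad
\sigma_3=\Big\|\sum_{k,l}M_{kl}M_{kl}^\dagger\Big\|^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
This is a special case of known bounds for matrix chaoses~\cite{HP,BLNV}. Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, replacing $\delta_{kl}$ by $\xi_k'\bar\xi_l'$ can only increase the expectation. The vectors $\zeta=(\xi+\xi')/\sqrt2$ and $\zeta'=(\xi-\xi')/\sqrt2$ are independent and standard, and
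\[
\xi_k\bar\xi_l-\xi_k'\bar\xi_l'=\zeta_k\bar\zeta_l'+\zeta_k'\bar\zeta_l .
\]
The expectation is therefore at most $2\EE\|\sum_{k,l}\zeta_k\bar\zeta_l'M_{kl}\|$. Apply Eq.~\eqref{eq:nck} in $\zeta$, bound the maximum by a sum, and apply it again in $\zeta'$. The four resulting block matrices have norms $\sigma_1,\sigma_2,\sigma_3,\sigma_3$.
\end{proof}

\subsection{The estimator}

\parTitle{The filter}
Write $p(t)=\sum_{j\le m}p_j\binom tj$. For a string $a$, let $|a|$ be its number of nonzero entries. Summing over subsets $S$ of the sites, define
\begin{equation}\label{eq:Psi}
\Psi=\sum_{|S|\le m}p_{|S|}\,(\calF-\Id)^{\otimes S}\otimes\calF^{\otimes S^c}.
\end{equation}
By Eq.~\eqref{eq:kraus}, a string $a$ appears in the term $S$ exactly when $S$ is contained in its support. Hence
\begin{equation}\label{eq:PsiKraus}
\Psi(X)=\sum_ap(|a|)\,\theta_a\,A_aXA_a .
\end{equation}

There is a second expansion of $\Psi$. By informational completeness, $\calF-\Id$ is a real linear combination of the single-site maps $X\mapsto q\bra{v_{y'}}X\ket{v_{y'}}\mu_y$. Call $(S,y,y')$ a \emph{pattern} if $|S|\le m$ and $y,y'$ are outcome strings on $S$. Let $r$ range over pairs consisting of a pattern and an outcome string $z$ on $S^c$, and put $b_r=(y,z)$ and $b_r'=(y',z)$. Expanding Eq.~\eqref{eq:Psi} gives
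\begin{equation}\label{eq:PsiFrame}
\Psi(X)=\sum_rh_r\,d\,\bra{v_{b_r'}}X\ket{v_{b_r'}}\,\mu_{b_r}.
\end{equation}
The real coefficient $h_r$ depends only on the pattern. The sum of its absolute values over all patterns is $H=O(n^m)$. Within one pattern the strings $b_r$ are distinct, so
\begin{equation}\label{eq:sub}
\sum_z\mu_{(y,z)}\le I .
\end{equation}

\parTitle{Truncated amplitudes}
For a single-site outcome $b$, put $\iota(b)=\int L\ln L\,\pi(d\varphi)$ with $L=q|\langle v_b|\varphi\rangle|^2$. Then $0\le\iota(b)\le\ln q$ and $\sum_bw_b\iota(b)/q=\calI$. Define a set of typical strings and a cutoff by
\begin{equation}
T=\Big\{b:\sum_{i=1}^n\iota(b_i)\le n(\calI+\eta)\Big\},\qquad\Lambda=e^{n(\calI+2\eta)} .
\end{equation}
Note that $\Lambda/K\le e^{-\eta n}$. For a product vector $\phi$ and an outcome string $b$, put
\begin{equation}
\gamma_b(\phi)=\sqrt d\,\langle v_b|\phi\rangle,\qquad
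\alpha_b(\phi)=\begin{cases}\gamma_b(\phi)&\text{if }b\in T\text{ and }|\gamma_b(\phi)|^2\le\Lambda,\\0&\text{otherwise.}\end{cases}
\end{equation}
We regard these as elements of $L^2(\pi^{\otimes n})$, where $\|\alpha_b\|\le\|\gamma_b\|=1$. For $b\in T$, Eq.~\eqref{eq:taylor} gives
\begin{equation}\label{eq:trunc}
\|\gamma_b-\alpha_b\|^2\le\Lambda^{-s}\,\EE|\gamma_b|^{2+2s}\le e^{-s\eta n+C_qs^2n},
\end{equation}
which is negligible for small fixed $s$. Isotropy gives
\begin{equation}\label{eq:iso}
\langle\gamma_b|\gamma_{b'}\rangle=\langle\bar v_b|\bar v_{b'}\rangle,\qquad\langle\bar\gamma_b|\bar\gamma_{b'}\rangle=\langle v_b|v_{b'}\rangle .
\end{equation}

\parTitle{Definition and range}
The estimator is
\begin{equation}\label{eq:estimator}
\hat o(b)=\sum_{r:\,b_r=b}h_r\,u(b_r'),
\end{equation}
where
\begin{equation}
u(b)=\Big|\frac1{\sqrt K}\sum_k\xi_k\alpha_b(\phi_k)\Big|^2-s_b,\qquad s_b=\frac1K\sum_k|\alpha_b(\phi_k)|^2 .
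\end{equation}
Each $s_b$ is an average of independent variables in $[0,\Lambda]$ with mean at most one. Chernoff's bound gives $\Pr[s_b>2]\le e^{-K/(3\Lambda)}$, so w.h.p.\ $s_b\le2$ for all $b$. Given the $\phi_k$, the variable $u(b)+s_b$ is exponentially distributed with mean $s_b$. A union bound over the $\ell^n$ strings gives $\max_b|u(b)|=O(n)$ w.h.p. Hence $\max_b|\hat o(b)|=O(nH)$ w.h.p.

We will prove that $\hat\calO\equiv\sum_b\hat o(b)\mu_b$ satisfies
\begin{equation}\label{eq:goal}
\|\hat\calO-\PP(\psi_n)\|\le\epsilon/2\qquad\text{w.h.p.}
\end{equation}
The bias is then at most $\epsilon/2$ on every input state. By Hoeffding's inequality, $O(n^2H^2/\epsilon^2)$ samples suffice. For large $n$ this is at most $n^{2m+3}$, as required.

\subsection{The bias}

\parTitle{Terms with few errors}
Call a string $a$ \emph{light} if $|a|\le\delta n$, and put $\Gamma=\sum_{a\text{ light}}\|A_a\|^2$. Since $\|A_a\|^2\le q^{|a|}$, the exponential growth rate of $\Gamma$ tends to zero with $\delta$. Fix $\delta>0$ so that $\Gamma^4(1/K+1/d)$ is negligible. By Eq.~\eqref{eq:moments},
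\begin{equation}\label{eq:Gamma}
\Gamma\|\omega\|^{1/2}\quad\text{is negligible w.h.p.}
\end{equation}

Let $\Psi_0$ be the part of Eq.~\eqref{eq:PsiKraus} with light $a$, and let $G_0$ be the Gram matrix of the corresponding vectors $A_a\chi$. Equation~\eqref{eq:moments} gives $\EE\tr[(G_0-I)^2]\le\Gamma^2(2/K+1/d)$, so $\|G_0-I\|$ is negligible w.h.p. By Lemma~\ref{lem:poly},
\begin{equation}
\|\Psi_0(\PP(\chi))-\PP(\chi)\|\le\frac\epsilon4\|G_0\|,\qquad\|\Psi_0(\omega)\|\le\Gamma\|\omega\| .
\end{equation}
To prove Eq.~\eqref{eq:goal}, it therefore suffices to show that
\begin{equation}
W=\hat\calO-\Psi_0\big(\PP(\chi)-\omega\big)
\end{equation}
has negligible norm w.h.p.

Enlarge the set of indices $r$ by the light strings $a$, with coefficients $h_a=-p(|a|)\theta_a$. These satisfy $|h_a|\le1$. For the two types of index, define vector-valued functions
\begin{equation}
x_r(\phi)=\alpha_{b_r'}(\phi)\sqrt{w_{b_r}}\,v_{b_r},\qquad x_a(\phi)=A_a\phi .
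\end{equation}
With the sum over the enlarged index set, we then have
\begin{equation}
W=\sum_{k,l}(\xi_k\bar\xi_l-\delta_{kl})M_{kl},\qquad
M_{kl}=\frac1K\sum_rh_r\ket{x_r(\phi_k)}\bra{x_r(\phi_l)} .
\end{equation}
Since $\ln(2Kd)=O(n)$, Lemma~\ref{lem:chaos} reduces the proof to showing that $\sigma_1,\sigma_2,\sigma_3$ are negligible w.h.p.\ over the $\phi_k$.

\parTitle{Bound on $\sigma_1$: from the sample to the ensemble}
Let $Z$ be the operator whose columns are the functions $\sqrt{|h_r|}\,x_r\in L^2(\pi^{\otimes n})\otimes\CC^d$. Let $\hat Z$ have the sampled columns $\sqrt{|h_r|/K}\sum_k\ket k\otimes x_r(\phi_k)$. Let $J$ be the diagonal matrix of the signs of the $h_r$. Then $\sigma_1=\|\hat ZJ\hat Z^\dagger\|$.

Let $G(\phi)$ be the Gram matrix of the vectors $\sqrt{|h_r|}\,x_r(\phi)\in\CC^d$. Its size is $e^{O(n)}$, and
\[
Z^\dagger Z=\EE\,G(\phi),\qquad\hat Z^\dagger\hat Z=\frac1K\sum_kG(\phi_k).
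\]
Equation~\eqref{eq:sub}, the cutoff, and the orthonormality of the functions $x_a$ give
\begin{equation}
\|G(\phi)\|\le H\Lambda+\Gamma,\qquad\|Z\|^2\le H+1 .
\end{equation}
Apply Eq.~\eqref{eq:bernstein} to $Y_k=[G(\phi_k)-\EE G]/K$. We may take $\beta=(H\Lambda+\Gamma)/K$, and $\|\sum_k\EE Y_k^2\|\le\beta(H+1)$. The number $\beta$ is negligible because $\Lambda/K\le e^{-\eta n}$. Hence $\|\hat Z^\dagger\hat Z-Z^\dagger Z\|$ is negligible w.h.p.

By polar decomposition, $\|ZJZ^\dagger\|=\|(Z^\dagger Z)^{1/2}J(Z^\dagger Z)^{1/2}\|$, and likewise for $\hat Z$. For positive matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$~\cite{bhatia}. It follows that $\sigma_1-\|ZJZ^\dagger\|$ is negligible w.h.p.

\parTitle{Bound on $\sigma_1$: removing the truncation}
Let $Z_0$ be obtained from $Z$ by replacing $\alpha$ with $\gamma$. As before, $\|Z_0\|^2\le H+1$. Moreover,
\begin{equation}
\|Z-Z_0\|^2\le H\max_{(S,y,y')}\Big\|\sum_z\PP(\gamma_{(y',z)}-\alpha_{(y',z)})\otimes\mu_{(y,z)}\Big\| .
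\end{equation}
The terms with $(y',z)\in T$ contribute negligibly, by Eqs.~\eqref{eq:sub} and~\eqref{eq:trunc}. For the other terms $\alpha=0$, and Eq.~\eqref{eq:iso} lets us replace $\PP(\gamma_{b})$ by $\bar P_{b}$. For $s>0$, the indicator of $b\notin T$ is at most $\exp[s\sum_i\iota(b_i)-sn(\calI+\eta)]$. With this bound the sum factorizes over sites, and its norm is at most
\begin{equation}\label{eq:tilt}
q^{sm}\,e^{-sn(\calI+\eta)}\,\lambda(s)^{n-|S|},\qquad
\lambda(s)=\Big\|\sum_{b=1}^\ell w_be^{s\iota(b)}\bar P_b\otimes P_b\Big\| .
\end{equation}
Identify $\bar v_b\otimes v_b$ with the matrix $P_b$. At $s=0$, the operator defining $\lambda$ then becomes $\calF/q$. By Lemma~\ref{lem:site}, its largest eigenvalue is one and is simple, with eigenvector $I/\sqrt q$. First-order perturbation theory gives
\[
\lambda(s)=1+s\sum_b\frac{w_b\iota(b)}q+O(s^2)=1+s\calI+O(s^2).
\]
The bound in Eq.~\eqref{eq:tilt} is thus negligible for small fixed $s$, and so is $\|Z-Z_0\|$.

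\parTitle{Bound on $\sigma_1$: cancellation}
After the replacement, each function $x_r$ is linear, of the form $\phi\mapsto E_r\phi$. Here $E_r=\sqrt{dw_{b_r}}\ket{v_{b_r}}\bra{v_{b_r'}}$ for pattern indices, and $E_a=A_a$ for light strings. By isotropy, the inner product of two such functions is $\tr(E^\dagger E')/d$. Thus $Z_0JZ_0^\dagger$ is, up to an isometry, the normalized Choi matrix of $X\mapsto\sum_rh_rE_rXE_r^\dagger$.

By Eq.~\eqref{eq:PsiFrame}, this map equals $\Psi-\Psi_0$. The $A_a$ are orthonormal for the above inner product. By Eq.~\eqref{eq:PsiKraus}, the nonzero eigenvalues of the Choi matrix are therefore among the numbers $p(|a|)\theta_a$ with $|a|>\delta n$. Hence
\begin{equation}
\|Z_0JZ_0^\dagger\|\le\max_{\delta n<t\le n}|p(t)|\,\theta^t ,
\end{equation}
which is negligible. The last three steps show that $\sigma_1$ is negligible w.h.p.

\parTitle{Bounds on $\sigma_2$ and $\sigma_3$}
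Both quantities are norms of the array $(M_{kl})$, so we may treat each light string and each pattern separately.

For a light string, take $M_{kl}=K^{-1}A_a\ket{\phi_k}\bra{\phi_l}A_a$, and put $Y=K^{-1/2}\sum_kA_a\ket{\phi_k}\bra k$. The matrix defining $\sigma_2$ is $Y\otimes Y^\dagger$ followed by a swap of the two factors. Thus $\sigma_2\le\|A_a\|^2\|\omega\|$. Also $\sigma_3^2=\|A_a\omega A_a\|\tr(A_a\omega A_a)\le\|A_a\|^4\|\omega\|$. All light strings together contribute at most $\Gamma\|\omega\|^{1/2}$ to either norm. This is negligible w.h.p.\ by Eq.~\eqref{eq:Gamma}.

For a pattern, taken with coefficient one, the matrix defining $\sigma_2$ is positive:
\begin{equation}
B=\sum_z\PP\Big(K^{-1/2}\sum_k\overline{\alpha_{(y',z)}(\phi_k)}\,\ket k\Big)\otimes\mu_{(y,z)} .
\end{equation}
The sampling argument used for $\sigma_1$ applies with $\bar\alpha$ in place of $\alpha$ and $J=I$. It shows that, w.h.p., $\|B\|$ is negligibly close to $\|\sum_z\PP(\bar\alpha_{(y',z)})\otimes\mu_{(y,z)}\|$. Replacing $\alpha$ by $\gamma$ on $T$ changes this norm negligibly, by Eqs.~\eqref{eq:sub} and~\eqref{eq:trunc}. Doing so outside $T$ only adds positive terms. Equation~\eqref{eq:iso} and Lemma~\ref{lem:site} now give, up to a negligible error,
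\begin{equation}
\|B\|\le\Big\|\sum_zP_{(y',z)}\otimes\mu_{(y,z)}\Big\|\le\kappa^{\,n-m}.
\end{equation}
For $\sigma_3$, take the partial trace over $\CC^K$:
\begin{equation}
\sum_{k,l}M_{kl}M_{kl}^\dagger=\tr_{\CC^K}(B^2)\le\|B\|\tr_{\CC^K}B=\|B\|\sum_zs_{(y',z)}\,\mu_{(y,z)}\le2\|B\|\,I .
\end{equation}
These estimates are uniform over the polynomially many patterns, whose coefficients have total modulus $H$. Hence $\sigma_2$ and $\sigma_3$ are negligible w.h.p. This proves Eq.~\eqref{eq:goal} and Theorem~\ref{thm:threshold}(a). \qed

\subsection{Necessity of bias}

By Eq.~\eqref{eq:optvar}, every unbiased single-shot estimator of $\PP(\psi_n)$ has variance at $I/d$ at least
\begin{equation}
\sum_a\frac{f_a}{d\,\theta_a}-\frac1{d^2},\qquad f_a=\frac{\bra{\psi_n}A_a\ket{\psi_n}^2}d,\qquad\sum_af_a=1 .
\end{equation}
Since $\tr\calF=q^2$, the single-site numbers $q\theta_a$ have mean one. They are not all equal, so their logarithms have negative mean. Thus $d\theta_a$ is negligible outside a set $\mathcal B$ that contains a negligible fraction of the $d^2$ strings.

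We have $\EE_\xi\bra\chi A_a\ket\chi^2=(\tr\omega A_a)^2+\tr(\omega A_a\omega A_a)$. Averaging over the $\phi_k$ and summing over $\mathcal B$ gives
\[
\EE\sum_{a\in\mathcal B}\frac{\bra\chi A_a\ket\chi^2}d\le\frac2K+\frac1d+\frac{|\mathcal B|}{d^2}.
\]
So w.h.p.\ almost all the weight $f_a$ lies outside $\mathcal B$, and the variance is exponentially large.

\section{Ensembles that separate two frames}
\label{app:separation}

\begin{lemma}\label{lem:rigid}
If $\mu\ne\nu$ are isotropic measures, there is an isotropic $\pi$ with $\calI(\nu,\pi)>\calI(\mu,\pi)$.
\end{lemma}

\begin{proof}
We use the standard harmonic decomposition of functions on complex projective space into spaces $H_j$, $j\ge0$~\cite{helgason}. These spaces are orthogonal for the uniform measure $d\varphi$, and their span is dense in the continuous functions. The sum $H_0\oplus H_1$ consists of the functions $\bra vX\ket v$. By the Funk--Hecke and Rodrigues formulas, a continuous kernel $k(|\langle v|\varphi\rangle|^2)$ acts on $H_j$ as a scalar $\lambda_j$, which is a nonzero multiple of
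\begin{equation}
\int_0^1k(x)\,\frac{d^j}{dx^j}\big[x^j(1-x)^{j+q-2}\big]\,dx .
\end{equation}
Take $k(x)=qx\ln(qx)$ and $j\ge2$, and integrate by parts $j$ times. The boundary terms vanish at one, and they are $O(x^2|\ln x|)$ near zero. The derivative $k^{(j)}(x)=q(-1)^j(j-2)!\,x^{1-j}$ has constant sign, so $\lambda_j\ne0$.

The measures $\mu$ and $\nu$ agree on $H_0\oplus H_1$, and they are distinct. Hence some real $Y\in H_j$ with $j\ge2$ satisfies $\int Y\,d(\nu-\mu)\ne0$. For small $|t|$, the measure $\pi=(1+tY)\,d\varphi$ is a probability measure. It is isotropic because $Y$ is orthogonal to $H_0\oplus H_1$. Finally,
\begin{equation}
\calI(\nu,\pi)-\calI(\mu,\pi)=t\lambda_j\int Y\,d(\nu-\mu),
\end{equation}
which is positive for one sign of $t$.
\end{proof}

\parTitle{Proof of Theorem~\ref{thm:separation}}
Let $\bar\calC$ be the weakly closed convex hull of $\calC$. Both $\bar\calC$ and the set of all isotropic measures are convex and weakly compact, and $\calI$ is bilinear and continuous. By the minimax theorem~\cite{sion} and Lemma~\ref{lem:rigid},
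\begin{equation}
\max_\pi\min_{\nu\in\bar\calC}\big[\calI(\nu,\pi)-\calI(\mu,\pi)\big]
=\min_{\nu\in\bar\calC}\max_\pi\big[\calI(\nu,\pi)-\calI(\mu,\pi)\big]>0 .
\end{equation}
Fix a maximizing $\pi$, and choose $R$ strictly between $\calI(\mu,\pi)$ and $\min_{\nu\in\bar\calC}\calI(\nu,\pi)$. Both parts of Theorem~\ref{thm:threshold} apply, so almost every sequence $\psi_n$ has the required properties. This proves the general statement, and the case of a single rank-1 measurement $\nu$.

If $\nu$ has an effect of rank at least two, the range of that effect contains a unit vector $v$ outside the finite support of $\mu$. Split a small multiple of $\PP(v)$ off this effect, and decompose everything else into rank-1 pieces. The resulting refinement of $\nu$ is not equivalent to $\mu$, and a lower bound for it is also a lower bound for $\nu$. \qed

\begin{thebibliography}{99}
\bibitem{aaronson} S. Aaronson, Shadow tomography of quantum states, Proc. STOC (2018), arXiv:1711.01053.
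\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{ASS} A. Acharya, S. Saha, and A. M. Sengupta, Shadow tomography based on informationally complete positive operator-valued measure, Phys. Rev. A \textbf{104}, 052418 (2021).
\bibitem{nguyen} H. C. Nguyen, J. L. B\"onsel, J. Steinberg, and O. G\"uhne, Optimizing shadow tomography with generalized measurements, Phys. Rev. Lett. \textbf{129}, 220502 (2022).
\bibitem{garcia} G. Garc\'ia-P\'erez \emph{et al.}, Learning to measure: Adaptive informationally complete generalized measurements for quantum algorithms, PRX Quantum \textbf{2}, 040342 (2021).
\bibitem{stricker} R. Stricker \emph{et al.}, Experimental single-setting quantum state tomography, PRX Quantum \textbf{3}, 040310 (2022).
\bibitem{innocenti} L. Innocenti, S. Lorenzo, I. Palmisano, F. Albarelli, A. Ferraro, M. Paternostro, and G. M. Palma, Shadow tomography on general measurement frames, PRX Quantum \textbf{4}, 040328 (2023), arXiv:2301.13229.
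\bibitem{scott} A. J. Scott, Tight informationally complete quantum measurements, J. Phys. A \textbf{39}, 13507 (2006).
\bibitem{zhu} H. Zhu, Quantum state estimation with informationally overcomplete measurements, Phys. Rev. A \textbf{90}, 012115 (2014).
\bibitem{ADLY} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Pauli measurements are near-optimal for single-qubit tomography, arXiv:2507.22001.
\bibitem{CMD1} A. Caprotti, J. Morris, and B. Daki\'c, Optimising quantum tomography via shadow inversion, arXiv:2402.06727.
\bibitem{CMD2} A. Caprotti, J. Morris, and B. Daki\'c, Post-processing optimization and optimal bounds for non-adaptive shadow tomography, arXiv:2601.16266.
\bibitem{melegari} D. Melegari, S. Mangini, K. Korhonen, H. Vappula, and D. Cavalcanti, Exploiting overcompleteness of Platonic-solid POVMs for shadow estimation, arXiv:2608.26318.
\bibitem{KM} J. K\"orner and K. Marton, Comparison of two noisy channels, in \emph{Topics in Information Theory} (North-Holland, 1977), p. 411.
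\bibitem{MP} A. Makur and Y. Polyanskiy, Comparison of channels: Criteria for domination by a symmetric channel, IEEE Trans. Inf. Theory \textbf{64}, 5704 (2018).
\bibitem{HRS} C. Hirche, C. Rouz\'e, and D. Stilck Fran\c{c}a, On contraction coefficients, partial orders and approximation of capacities for quantum channels, Quantum \textbf{6}, 862 (2022).
\bibitem{wyner} A. D. Wyner, The wire-tap channel, Bell Syst. Tech. J. \textbf{54}, 1355 (1975).
\bibitem{CK} I. Csisz\'ar and J. K\"orner, Broadcast channels with confidential messages, IEEE Trans. Inf. Theory \textbf{24}, 339 (1978).
\bibitem{JN} A. B. Juditsky and A. S. Nemirovski, Nonparametric estimation by convex programming, Ann. Stat. \textbf{37}, 2278 (2009).
\bibitem{PW} Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.
\bibitem{seshadri} A. Seshadri, M. Ringbauer, T. Monz, and S. Becker, Theory of versatile fidelity estimation with confidence, arXiv:2112.07947.
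\bibitem{HPS} H.-Y. Huang, J. Preskill, and M. Soleimanifar, Certifying almost all quantum states with few single-qubit measurements, arXiv:2404.07281.
\bibitem{CLSW} A. Coladangelo, J. Li, J. Slote, and E. Wu, The power of two bases: Robust and copy-optimal certification of nearly all quantum states with few-qubit measurements, arXiv:2602.11616.
\bibitem{CB} Y. Cao and G. Bai, Sharp transitions of copy complexity in local certification of typical pure states, arXiv:2611.34742.
\bibitem{GHO} M. Gupta, W. He, and R. O'Donnell, Few single-qubit measurements suffice to certify any quantum state, arXiv:2506.11355.
\bibitem{du} Z. Du, S. Cheng, H. Ye, J. Chen, X. Yuan, and X. Ma, Complexity-driven transitions in quantum observation, arXiv:2606.09765.
\bibitem{arute} F. Arute \emph{et al.}, Quantum supremacy using a programmable superconducting processor, Nature \textbf{574}, 505 (2019).
\bibitem{MS} A. Moitra and M. Saks, A polynomial time algorithm for lossy population recovery, Proc. FOCS (2013).
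\bibitem{PSW} Y. Polyanskiy, A. T. Suresh, and Y. Wu, Sample complexity of population recovery, Proc. COLT (2017).
\bibitem{HV} T. S. Han and S. Verd\'u, Approximation theory of output statistics, IEEE Trans. Inf. Theory \textbf{39}, 752 (1993).
\bibitem{HP} U. Haagerup and G. Pisier, Bounded linear operators between $C^*$-algebras, Duke Math. J. \textbf{71}, 889 (1993).
\bibitem{BLNV} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac, and R. van Handel, Matrix chaos inequalities and chaos of combinatorial type, Proc. STOC (2025).
\bibitem{sion} M. Sion, On general minimax theorems, Pacific J. Math. \textbf{8}, 171 (1958).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013), Theorems 5.6 and 6.2.
\bibitem{tropp} J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. \textbf{8}, 1 (2015).
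\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, 1997), Theorem X.1.1.
\bibitem{helgason} S. Helgason, \emph{Groups and Geometric Analysis} (Academic Press, 1984), Chap. V.
\end{thebibliography}

\end{document}
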